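# The Price of Data-Dependent Correlation in Smooth Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth sensitivity lets the scale of differentially private noise depend on the data, and it is the least smooth upper bound on local sensitivity. Heo et al. (2026) go further and release several Gaussian copies of an estimator whose correlations also depend on the data. We ask whether a least smooth *covariance* exists, up to an inflation factor $\kappa$, and what it costs in smoothness. In dimension $p$, with smoothing parameter $\beta\le1/p$ and $\kappa\ge200p^2$, we show that the optimal worst-case change of the covariance between neighboring datasets is of exact order
$$\beta p\big/\sqrt{\min\{\log\kappa,p\}}$$
in the affine-invariant metric. This also determines the best Lipschitz constant of an approximate John ellipsoid. Inflation $O(p)$, the order in John's theorem, is attainable with Lipschitz constant $O(p)$, which is optimal among linearly equivariant rules. As a consequence, we find the largest admissible $\beta$ for a release of $K$ noisy copies, up to universal constants. The order used when the shape is prescribed can be retained only at inflation exponential in $p$.

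## 1 INTRODUCTION

Differential privacy (DP) protects individuals by adding noise to a released statistic. For estimators such as the maximum likelihood estimate (MLE), worst-case sensitivity is often far larger than the sensitivity at the observed dataset. Smooth sensitivity (Nissim et al., 2007) addresses this by letting the noise level vary slowly with the data. It is also canonical: every other smooth upper bound is at least as large, at every dataset.

For a vector of parameters, one noise level is not enough. Some linear combinations, or *contrasts*, are stable and others are not, and which is which depends on the data. Heo et al. (2026) let each site of a federated study release $K$ Gaussian copies of its MLE, with covariance proportional to the inverse Fisher information. Their modified smooth sensitivity smooths the scalar in front of this matrix. A scalar cannot compensate for an abrupt change of shape, however, as Section 4 illustrates.

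This suggests smoothing the whole covariance. **Is there one slowly varying covariance that is nearly as small as all the others, at every dataset and in every direction?** We determine the trade-off between "slowly" and "nearly."

**The first contribution** is a stable version of John's theorem. For each $m\le p$, we approximate every norm on $\mathbb R^p$ by a quadratic form, with inflation $pe^{O(m)}$ and Lipschitz constant $O(p/\sqrt m)$. The quadratic form solves a single convex program.

**The second contribution** is a matching lower bound. It holds for every covariance rule, including rules tailored to the statistic and rules that inspect the entire dataset.

**The third contribution** is the resulting calibration for $K$ noisy copies. The largest admissible smoothing parameter is
$$\beta\asymp\frac{\epsilon}{p}\sqrt{\frac{\min\{\log\kappa,p\}}{K\log(2/\delta)}}.$$

### 1.1 Related Works

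Nissim et al. (2007) and Bun and Steinke (2019) multiply a fixed noise distribution by a smooth scalar. Nikolov and Tang (2024) optimize a Gaussian covariance that does not depend on the data. Hardt and Talwar (2010) remark that their norm-based mechanism could be given a local version by adapting smooth sensitivity. The closest work is Heo et al. (2026), whose Lemma 1 suggests the matrix notion of smoothness used here.

In geometry, John (1948) gives inflation $p$. The closest stable substitute that we know is the inertia, or Binet–Legendre, ellipsoid (Matveev and Troyanov, 2012). Its inflation can be of order $p^2$, and it is equivariant, so by Theorem 2 its Lipschitz constant is at least of order $p$. Theorem 1 improves both orders at once: it gives, for example, inflation $O(p^{3/2})$ and Lipschitz constant $O(p/\sqrt{\log p})$. Regularized John ellipsoids also appear in Lee and Sidford (2019), for polytopes and with bounds depending on the number of facets.

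Several ingredients are borrowed. Our nested exponential averages have the form of the Parisi recursion (Panchenko, 2013). The lower bound uses fingerprinting (Bun et al., 2014) in its Gaussian covariance form (Kamath et al., 2022; Narayanan, 2023; Portella and Harvey, 2024). Those bounds concern accurate estimation, whereas we must track errors as large as $e^p$. For this we use a prior on triangular matrices, an averaging device in the spirit of Lindenstrauss (1964), and a counting idea from monotonicity testing (Ergün et al., 2000).

## 2 METHOD

### 2.1 Smooth Covariance Bounds

Datasets are finite multisets of records. We write $D\sim D'$ if they differ by one added record, and $d(D,D')$ for the resulting graph distance. For a statistic $\theta(D)\in\mathbb R^p$ and a contrast $u$, define
$$S(D;u)=\sup_{D'\sim D}|u^T(\theta(D)-\theta(D'))|,\qquad S_\beta(D;u)=\sup_{D'}e^{-\beta d(D,D')}S(D';u).$$
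We consider statistics for which $S_\beta(D;\cdot)$ is a norm. This means that it is finite and that no nonzero contrast of $\theta$ is constant.

**Definition 1** (Covariance bound). *A family of positive definite matrices $\Sigma(D)$ is a covariance bound if $S(D;u)^2\le u^T\Sigma(D)u$ for all $D,u$. It is $\beta$-smooth if $\Sigma(D')\preceq e^{2\beta}\Sigma(D)$ whenever $D\sim D'$.*

In the notation of Heo et al. (2026), their Lemma 1 implies that $S^*(D)^2(F/n)^{-1}$ is a $\beta$-smooth covariance bound whenever $S^*$ is finite and positive.

**Definition 2** (Tightness and roughness). *A covariance bound $\Sigma$ is $\kappa$-tight if $\Sigma(D)\preceq\kappa\Sigma'(D)$ for every $D$ and every $\beta$-smooth covariance bound $\Sigma'$. Its roughness is*
$$r(\Sigma)=\sup_{D\sim D'}d_F(\Sigma(D),\Sigma(D')),\qquad d_F(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F .$$

The affine-invariant distance $d_F$ governs privacy, as Lemma 2 will show. A $\beta$-smooth bound has roughness at most $2\beta\sqrt p$.

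For norms, and more generally for positive homogeneous functions, put $d_\infty(h,h')=\sup_{u\ne0}|\log(h(u)/h'(u))|$.

**Definition 3** (Rounding). *A $\kappa$-rounding assigns to each norm $h$ on $\mathbb R^p$ a positive definite matrix $\mathcal R(h)$ with*
$$h(u)^2\le u^T\mathcal R(h)u\le\kappa h(u)^2\quad\text{for all }u.$$
*It is $L$-Lipschitz if $d_F(\mathcal R(h),\mathcal R(h'))\le L\,d_\infty(h,h')$. It is equivariant if $\mathcal R(h\circ A)=A^T\mathcal R(h)A$ for all invertible $A$.*

Our covariance bound will be
$$\Sigma(D)=\mathcal R\big(S_\beta(D;\cdot)\big).\tag{1}$$

### 2.2 Layered Rounding

Let $\|\cdot\|$ be the norm dual to $h$. Fix $1\le m\le p$, and set $w=\lceil p/m\rceil$ and $\lambda=200$. Split the coordinates into $m$ nonempty blocks of size at most $w$, so that $x=(x_1,\dots,x_m)$. Define
$$V_k=\{x:x_1=\dots=x_{k-1}=0\},\qquad N_j(x)=\min\{\|y\|:y_{\le j}=x_{\le j}\}.$$

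The idea is to enclose the balls of radius $\lambda^k$ in $V_k$, for all $k$, in one ellipsoid of small volume. Each containment constraint is replaced by a soft maximum whose sensitivity is that of a problem in dimension $w$.

For $j\ge k$, put $R_{kj}=\lambda^k2^{j-k}$ and $b_{kj}=2^{k-j}$. Define a law $\mu_k$ on $V_k$ by drawing $x_k,\dots,x_m$ in order, where $x_j$ has conditional density proportional to
$$\big(1-N_j(x)/R_{kj}\big)_+^{2w}.\tag{2}$$
For a symmetric matrix $P$, set
$$U_m=x^TPx,\qquad U_{j-1}=b_{kj}\log\mathbb E_{\mu_k}\big[e^{U_j/b_{kj}}\mid x_{<j}\big],\quad j=m,\dots,k.\tag{3}$$
The last quantity is a number, which we call $\Psi_k(P)=U_{k-1}$.

**Algorithm 1: Layered rounding**

**Input:** a norm $h$ and a number of blocks $m$.

1. Form $\Psi_1,\dots,\Psi_m$ by (2) and (3).
2. Over $P\succ0$ with $\max_k\Psi_k(P)<w$, minimize
$$\Phi(P)=-\log\det P-w\sum_{k=1}^m\log\big(1-\Psi_k(P)/w\big).$$

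**Output:** $\mathcal R_m(h)=49w\lambda^{-2}P^{-1}$.

## 3 THEORETICAL PROPERTIES

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Proofs are in Appendix B.

### 3.1 Optimal Smoothness

Competing with every smooth covariance is the same as giving each contrast its own smooth sensitivity.

**Lemma 1.** *A covariance bound is $\kappa$-tight if and only if $u^T\Sigma(D)u\le\kappa S_\beta(D;u)^2$ for all $D,u$.*

The norms $S_\beta(D;\cdot)$ of neighboring datasets are within distance $\beta$. Hence an $L$-Lipschitz $\kappa$-rounding makes (1) a $\kappa$-tight bound with roughness at most $L\beta$.

**Theorem 1.** *For every $1\le m\le p$, the map $\mathcal R_m$ is a $\kappa$-rounding with $\kappa=200^{2m-1}p$, and it is $Cp/\sqrt m$-Lipschitz. The map $\mathcal R_1$ is equivariant.*

**Theorem 2.** *(i) For every $p$ and $0<\beta\le1/p$, there is a statistic such that every $\kappa$-tight covariance bound, with $\kappa\ge2$, satisfies*
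$$r(\Sigma)\ge\frac{c\,\beta p}{\sqrt{\min\{\log\kappa,p\}}}.$$
*(ii) Every equivariant rounding has Lipschitz constant at least $cp$, whatever its inflation.*

Take the largest $m\le p$ that a given $\kappa$ permits in Theorem 1, and apply Theorem 2(i) to (1). This gives the main result.

**Corollary 1.** *Let $\kappa\ge200p^2$. The optimal Lipschitz constant of a $\kappa$-rounding is*
$$L(p,\kappa)\asymp\frac{p}{\sqrt{\min\{\log\kappa,p\}}}.$$
*For $\beta\le1/p$, the optimal roughness of a $\kappa$-tight covariance bound is $\asymp\beta L(p,\kappa)$ in the worst case over statistics.*

**Remark 1.** A bound that is both $\beta$-smooth and $\kappa$-tight has roughness at most $2\beta\sqrt p$. Theorem 2 then forces $\kappa\ge e^{cp}$ for large $p$. The minimality property of scalar smooth sensitivity therefore fails for matrices by an exponential factor.

**Remark 2.** Among equivariant roundings, the optimal Lipschitz constant is $\asymp p$ for every $\kappa\ge200p$. Additional noise buys smoothness only if the rule breaks the symmetry between parametrizations.

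### 3.2 Differential Privacy of Noisy Copies

Consider the release of independent copies
$$\widetilde\theta_1,\dots,\widetilde\theta_K\sim\mathcal N(\theta(D),\Lambda(D)),\tag{4}$$
with average $\overline\theta$. It is $(\epsilon,\delta)$-DP if $\Pr_D(B)\le e^\epsilon\Pr_{D'}(B)+\delta$ for all events $B$ and all $D\sim D'$. Put $\ell=\log(2/\delta)$. In this subsection, assume $0<\epsilon\le1$ and $0<\delta\le c_0\epsilon^2$, where $c_0$ is a small universal constant.

**Lemma 2.** *Let $K\ge\ell$ and*
$$\Delta=\sup_{D\sim D'}\Big[d_F(\Lambda(D),\Lambda(D'))+\big\|\Lambda(D)^{-1/2}(\theta(D)-\theta(D'))\big\|_2\Big].$$
*The release (4) is $(\epsilon,\delta)$-DP if $\Delta\le c\epsilon/\sqrt{K\ell}$, and only if $\Delta\le C\epsilon/\sqrt{K\ell}$.*

Call $\beta$ *admissible at inflation $\kappa$* if every statistic has an $(\epsilon,\delta)$-DP release (4) satisfying
$$\operatorname{Var}(u^T\overline\theta)\le\kappa\,\frac{\ell}{\epsilon^2}\,S_\beta(D;u)^2\qquad\text{for all }D,u.\tag{5}$$
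Larger $\beta$ is better, since it discounts distant datasets more strongly.

**Theorem 3.** *Let $K\ge\max\{p,\ell\}$ and $\kappa\ge Cp^2$. The supremum of the admissible $\beta$ is*
$$\beta^*\asymp\frac\epsilon p\sqrt{\frac{\min\{\log\kappa,p\}}{K\ell}}.$$
*The upper bound on admissible $\beta$ holds for all $\kappa\ge2$. Moreover, $\beta=c\epsilon/(p\sqrt{K\ell})$ is admissible at inflation $Cp$.*

**Remark 3.** In this range of $K$, Heo et al. (2026) use $\beta\asymp\epsilon/\sqrt{pK\ell}$ for their prescribed shape. A shape that adapts to every contrast can retain this order with $\log\kappa\asymp p$, and with no smaller order of $\log\kappa$. At polynomial inflation $\kappa\ge Cp^2$, the parameter $\beta$ must shrink by a factor of order $\sqrt{p/\log(2p)}$, and this suffices.

## 4 EXAMPLES

**Fisher shape.** Apply Lemma 1 of Heo et al. (2026) to a neighboring pair in both orders and multiply. A finite, positive $S^*$ requires
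$$\|F_0F_1^{-1}\|_2\,\|F_1F_0^{-1}\|_2\le e^{4\beta}.$$
In linear regression with $p\ge2$, take $F_0=\operatorname{diag}(1,\dots,1,t^2)$ and add the covariate $e_p$. The left side is $1+t^{-2}$, which is unbounded. Unless the datasets are restricted, no choice of scale makes the Fisher shape smooth.

**Fixed shape.** Let $n_1,n_2$ count two types of records, and let $\theta=(e^{\beta n_1},e^{\beta n_2})$. Then $S(D;e_i)=S_\beta(D;e_i)=(e^\beta-1)e^{\beta n_i}$. The ratio of these two values is unbounded, so no fixed shape is $\kappa$-tight for any finite $\kappa$. Theorem 1 gives $\kappa=400$.

**Histogram.** For $p$ counts, $S(D;u)=S_\beta(D;u)=\|u\|_\infty$. Every covariance bound has trace at least $p$, so some sign vector satisfies $u^T\Sigma u\ge p$. Thus $\kappa\ge p$ is necessary even without smoothness.

## 5 CONCLUSION

A nearly least covariance bound exists for every statistic, and its optimal roughness is of order $\beta p/\sqrt{\min\{\log\kappa,p\}}$. This determines how a release of several Gaussian copies must be calibrated when its shape adapts to all contrasts.

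The results are worst-case statements about existence. The constants are large, and we do not claim efficient computation. For non-equivariant rules with $200p\le\kappa\le p^{1+o(1)}$, our bounds can differ by a factor of order up to $\sqrt{\log p}$. Finally, the covariance (1) follows sensitivity and need not be proportional to the inverse Fisher information, so an aggregator that relies on that proportionality would have to be modified.

# Supplementary Materials

## A Details of Algorithm 1

### A.1 The Soft Maxima

Fix $k$, and abbreviate $b_j=b_{kj}$ and $\eta_j=1-N_j(x)/R_{kj}$. The law $\mu_k$ is carried by
$$\Omega_k=\{x\in V_k:N_j(x)<R_{kj}\text{ for all }j\ge k\}.$$
Given the earlier blocks, $\eta_j$ is concave in $x_j$. Its maximum is $1-N_{j-1}(x)/R_{kj}\ge1/2$, where $N_{k-1}=0$ on $V_k$. So (2) is well defined.

Shrink the bounded convex set $\{x_j:\eta_j>0\}$ by a factor $1/2$ toward a maximizer. The smaller set has at least $2^{-w}$ of the volume, and $\eta_j\ge1/4$ on it. Therefore
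$$\mathbb E_{\mu_k}[\eta_j^{-2w}\mid x_{<j}]\le32^w.\tag{6}$$

Let $\nu_k$ be the law whose $j$th conditional density is that of $\mu_k$ multiplied by $e^{(U_j-U_{j-1})/b_j}$. For symmetric $A$, put
$$Q_j=\mathbb E_{\nu_k}[x^TAx\mid x_{\le j}],\qquad M_j=Q_j-Q_{j-1}.$$
Differentiating (3) in the direction $A$ gives $U_j'=Q_j$ and
$$U_{j-1}''=\mathbb E_{\nu_k}[U_j''+M_j^2/b_j\mid x_{<j}].$$
Consequently
$$\Psi_k'[A]=\mathbb E_{\nu_k}x^TAx,\qquad\Psi_k''[A]=\sum_{j\ge k}\frac{\mathbb E_{\nu_k}M_j^2}{b_j}.\tag{7}$$
Thus $\Psi_k$ is convex. It also satisfies $\Psi_k(0)=0$ and $\Psi_k(P)\ge0$ for $P\succeq0$. Each $U_j$ lies between the infimum and supremum of $x^TPx$ over the continuations of $x_{\le j}$ in $\Omega_k$.

### A.2 The Feasible Set

For $P\succ0$, write $|x|_P^2=x^TPx$ and
$$a=\max_{l}\ \max_{0\ne x\in V_l}\lambda^{2l}|x|_P^2/\|x\|^2.$$

**Lemma 3.** *Let $x\in\Omega_k$ and $k-1\le j\le m$. If $y_{\le j}=x_{\le j}$ and $\|y\|\le R_{k,j+1}$, then*
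$$|x-y|_P\le4\sqrt a\,(2/\lambda)^{j+1-k}.$$
*In particular, $|x|_P\le4\sqrt a$.*

*Proof.* Put $x^{(j)}=y$. For $l>j$, let $x^{(l)}$ be a vector of least norm that agrees with $x$ in the first $l$ blocks. Then $x^{(m)}=x$. The difference $x^{(l)}-x^{(l-1)}$ belongs to $V_l$ and has norm at most $2R_{kl}$. Its $P$-length is therefore at most $2\sqrt a(2/\lambda)^{l-k}$. Sum over $l>j$. The last claim is the case $j=k-1$, $y=0$. □

**Lemma 4.** *If $\Psi_k(P)<w$ for every $k$, then $a\le49w$.*

*Proof.* Choose $k$ and $x^*\in V_k$ with $\|x^*\|=\lambda^k$ and $|x^*|_P^2=a$. Let $E$ be the event $N_k(x-x^*/2)\le\lambda^k/8$, which depends only on $x_k$. On $E$ we have $\eta_k\ge3/8$. Comparing volumes,
$$\mu_k(E)\ge8^{-w}(3/8)^{2w}=(9/512)^w.$$
On $E$ there is $y\in V_k$ with $y_k=x_k$ and $\|y-x^*/2\|\le\lambda^k/8$. It satisfies $\|y\|\le\lambda^k$ and $|y|_P\ge3\sqrt a/8$. Lemma 3 gives $|x|_P\ge(3/8-8/\lambda)\sqrt a\ge\sqrt a/3$.

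Hence $U_k\ge a/9$ on $E$. Since $b_k=1$,
$$w>\Psi_k(P)\ge a/9-w\log(512/9),$$
which implies the claim. □

The feasible set is therefore bounded. It is open and convex, and it contains all small positive multiples of the identity. The function $\Phi$ is strictly convex and tends to infinity at the boundary, so it has a unique minimizer. At that minimizer,
$$P^{-1}=\sum_kt_k\,\mathbb E_{\nu_k}xx^T,\qquad t_k=\frac1{1-\Psi_k(P)/w}.\tag{8}$$

## B Proofs

We use the following standard results.

* **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
* **The VC inequality** (Vershynin, 2018). For a class of sets of VC dimension $O(p)$ and $n\ge Cp$ independent samples, all empirical frequencies are within $1/8$ of their probabilities, except with probability $e^{-cn}$. For fixed $p$, the largest discrepancy tends to zero in probability.
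* **Hypercontractivity** (Janson, 1997). A polynomial $Z$ of degree at most two in Gaussian variables satisfies $\|Z\|_q\le(q-1)\|Z\|_2$ for $q\ge2$.
* **Bernstein's inequality** (Vershynin, 2018). If such a $Z$ is centered, a sum of $K$ independent copies exceeds $C\|Z\|_2(\sqrt{K\ell}+\ell)$ with probability at most $e^{-\ell}$.

### B.1 Upper Bound

*Proof of Lemma 1.* Every $\beta$-smooth bound $\Sigma'$ satisfies
$$\sqrt{u^T\Sigma'(D)u}\ge e^{-\beta d(D,D')}S(D';u)$$
for all $D'$. Hence $u^T\Sigma'(D)u\ge S_\beta(D;u)^2$.

Conversely, choose coordinates in which $u=e_1$. For a probability vector $\pi$ with positive entries, $\Sigma'(D)=\operatorname{diag}(S_\beta(D;e_i)^2/\pi_i)$ is $\beta$-smooth. It is a covariance bound by the triangle and Cauchy–Schwarz inequalities. Letting $\pi_1\to1$ shows that $\inf_{\Sigma'}u^T\Sigma'(D)u=S_\beta(D;u)^2$. □

**Lemma 5.** *The multipliers in (8) satisfy $\sum_kt_k\le2m$ and $\max_kt_k\le4w$.*

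*Proof.* Convexity and $\Psi_k(0)=0$ give $\mathbb E_{\nu_k}|x|_P^2\ge\Psi_k(P)$. Multiply (8) by $P$ and take traces:
$$p\ge\sum_kt_k\Psi_k(P)=w\sum_k(t_k-1).$$
This proves the first claim.

For the second, suppose $t_k>2$. Then $\mathbb E_{\nu_k}|x|_P^2\ge w/2$. Set $V_l=\{0\}$ for $l>m$. The quotient $V_k/V_{k+w}$ has dimension at most $w^2$. Lift an Auerbach basis of it to unit vectors in $V_k$, and let $W$ be their span.

For $x\in\Omega_k$, choose $y\in V_k$ with $y_k=x_k$ and $\|y\|\le\lambda^k$. Write $y=y'+y''$, with $y'\in W$ and $y''\in V_{k+w}$. Then $\|y''\|\le(1+w^2)\lambda^k$. By Lemmas 3 and 4,
$$|x-y'|_P\le\sqrt a\,\big(8/\lambda+(1+w^2)\lambda^{-w}\big)\le10\sqrt a/\lambda\le\sqrt w/2.$$
Let $\Pi$ be the $P$-orthogonal projection onto $W$. It follows that $\mathbb E_{\nu_k}|\Pi x|_P^2\ge w/4$. On the other hand, (8) gives $t_k\mathbb E_{\nu_k}xx^T\preceq P^{-1}$, so $t_k\mathbb E_{\nu_k}|\Pi x|_P^2\le\dim W\le w^2$. □

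*Proof of Theorem 1.*

**Inflation.** Lemma 4, applied on $V_1=\mathbb R^p$, gives $x^T\mathcal R_m(h)^{-1}x\le\|x\|^2$. By duality, $u^T\mathcal R_m(h)u\ge h(u)^2$. Every $x\in\Omega_k$ has $\|x\|\le\lambda^m$. Thus (8), Lemma 5 and $wm\le2p$ give
$$u^T\mathcal R_m(h)u\le98wm\,\lambda^{2m-2}h(u)^2\le p\lambda^{2m-1}h(u)^2.$$

**Equivariance.** When $m=1$, an invertible linear map transports $\mu_1$ to the corresponding law for the transformed norm. It changes $\Phi$ only by an additive constant. This proves equivariance.

**Reduction to a path.** Duality preserves $d_\infty$. Two norms at distance $\tau$ are joined by the path
$$\max\{e^{-s\tau}\|\cdot\|_0,\ e^{-(1-s)\tau}\|\cdot\|_1\},\qquad 0\le s\le1,$$
which has length $\tau$. It therefore suffices to treat $\tau\le1$.

The objective is continuous in the norm and strictly convex in $P$, so its minimizer is continuous in the norm. By adding a small multiple of the Euclidean norm, we may assume that both unit balls are strictly convex.

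Now interpolate linearly, $\|\cdot\|_s=(1-s)\|\cdot\|_0+s\|\cdot\|_1$, and let dots denote derivatives in $s$. The minimizer defining $N_j(x)$ is unique. By the envelope theorem, $N_j(x)$ is continuously differentiable in $s$, with
$$|\dot N_j|\le(e^\tau-1)N_j\le2\tau N_j.$$
Since $2w\ge2$, the densities (2) are continuously differentiable in $s$, including at the boundary of their supports. The supports are bounded. The normalizing constants are bounded away from zero on a neighborhood of the relevant histories. We may therefore differentiate under the integrals. By the implicit function theorem, the minimizer $P_s$ is continuously differentiable.

**Effect of the norm on one constraint.** Fix $k$ and a feasible $P$. By Lemma 3, two points of $\Omega_k$ with the same $x_{<j}$ are within $P$-distance $8\sqrt a\,b_j$. Both have $P$-length at most $4\sqrt a$. Hence
$$|U_j-U_{j-1}|\le64a\,b_j\le Cw\,b_j.$$
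Each conditional density of $\nu_k$ is thus at most $e^{Cw}$ times that of $\mu_k$. From (6) and Jensen's inequality,
$$\mathbb E_{\nu_k}[\eta_j^{-2}\mid x_{<j}]\le\big(e^{Cw}32^w\big)^{1/w}\le C'.$$

Let $\sigma_j$ be the $s$-derivative of the $j$th conditional log-density of $\mu_k$. Then
$$|\sigma_j|\le4w\tau\big(\eta_j^{-1}+\mathbb E_{\mu_k}[\eta_j^{-1}\mid x_{<j}]\big),$$
and so $\mathbb E_{\nu_k}[\sigma_j^2\mid x_{<j}]\le(C_1w\tau)^2$ for a universal $C_1$.

Differentiating (3) at fixed $P$ gives $\dot U_m=0$ and
$$\dot U_{j-1}=\mathbb E_{\nu_k}[\dot U_j+b_j\sigma_j\mid x_{<j}].$$
Since $\sum_{l>j}b_l\le b_j$, we obtain
$$|\dot U_j|\le C_1w\tau\,b_j\quad(j\ge k),\qquad|\dot\Psi_k|\le2C_1w\tau.\tag{9}$$
The $j$th conditional score of $\nu_k$ is $\sigma_j+(\dot U_j-\dot U_{j-1})/b_j$. It has conditional mean zero, as does $M_j$. Therefore
$$\dot\Psi_k'[A]=\sum_j\mathbb E_{\nu_k}\big[M_j(\sigma_j+\dot U_j/b_j)\big].$$
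Cauchy–Schwarz, (7) and $\sum_jb_j\le2$ now give
$$|\dot\Psi_k'[A]|\le2C_1w\tau\sum_j(\mathbb E_{\nu_k}M_j^2)^{1/2}\le Cw\tau\sqrt{\Psi_k''[A]}.\tag{10}$$

**Effect on the minimizer.** Take $P=P_s$ and $A=\dot P_s$. The Hessian of $\Phi$ in this direction is
$$\mathcal E=\|P^{-1/2}AP^{-1/2}\|_F^2+\sum_kt_k\Psi_k''[A]+\frac1w\sum_kt_k^2\Psi_k'[A]^2.$$
Differentiate the first-order condition, and use (9), (10) and Cauchy–Schwarz:
$$\mathcal E=-\sum_k\Big(t_k\dot\Psi_k'[A]+\frac{t_k^2}{w}\dot\Psi_k\Psi_k'[A]\Big)\le C\tau\sqrt{\mathcal E}\,\Big(w^2\sum_kt_k+w\sum_kt_k^2\Big)^{1/2}.$$
Lemma 5 yields $\mathcal E\le C\tau^2w^2m\le C'\tau^2p^2/m$.

The first term of $\mathcal E$ is the squared speed of $P_s$ in the metric $d_F$. Inversion and multiplication by a fixed positive scalar preserve this metric. Integrating over $s$ completes the proof. □

### B.2 Lower Bound

*Proof of Theorem 2.* In this proof, $|\cdot|$ is the Euclidean norm.

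**Step 1: the statistic.** There are two types of records: vectors in $\mathbb R^p$, and continuous even functions $z:S^{p-1}\to[-\beta,\beta]$. Let $v_D$ be the sum of the vector records. Define
$$H_D(u)=|u|\exp\Big(\sum_{z\in D}z(u/|u|)\Big),\qquad B_D=\{x:u^Tx\le H_D(u)\text{ for all }u\ne0\},$$
and let $h_D$ be the support function of $B_D$. Put $\theta(D)=v_D$ if $v_D\in B_D$, and $\theta(D)=0$ otherwise.

Neighbors satisfy $B_{D'}\subseteq e^\beta B_D$. Adding one vector record can make $\theta$ any point of $B_D$. Hence
$$h_D\le S(D;\cdot)\le S_\beta(D;\cdot)\le(1+e^\beta)h_D\le4h_D.$$
By Lemma 1, a $\kappa$-tight bound satisfies
$$h_D(u)^2\le u^T\Sigma(D)u\le16\kappa\,h_D(u)^2.\tag{11}$$
This is the only property of $\Sigma$ that we use. Write $r=r(\Sigma)$.

Compare the empty dataset with $t$ copies of the record $z\equiv\beta$. By (11), $tr\ge\sqrt p\,(2t\beta-\log(16\kappa))$. Letting $t\to\infty$ gives
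$$r\ge2\beta\sqrt p.\tag{12}$$
Since $\beta p\le1$, the desired bound is immediate if $r>1/4$. Assume $r\le1/4$.

If two covariances have relative eigenvalues $e^{a_i}$ with $|a|\le r$, the corresponding centered Gaussians have
$$\chi^2=\prod_i\big(1-(e^{a_i}-1)^2\big)^{-1/2}-1\le r^2.$$
Thus the laws $Q=\mathcal N(0,\Sigma(D))$ and $Q'=\mathcal N(0,\Sigma(D'))$ of neighbors satisfy
$$Qf-Q'f\le r(Q'f^2)^{1/2}\tag{13}$$
for every bounded measurable $f$.

**Step 2: removing dependence on the representation.** Let $\mathcal V$ be a finite set of positive, continuous, even functions that are homogeneous of degree one. Let $\gamma>0$. We construct laws $Q_H$, for $H\in\mathcal V$, each a mixture of the laws $\mathcal N(0,\Sigma(D))$ with $H_D=H$, such that
$$Q_Hf-Q_{H'}f\le r(Q_{H'}f^2)^{1/2}+\gamma\|f\|_\infty\quad\text{whenever }d_\infty(H,H')\le\beta.\tag{14}$$

For each $H$, choose a dataset $D_H$ of function records that represents it, by dividing $\log H$ on the sphere into small equal parts. Let $\overline D_H$ consist of the negatives of these records. For every ordered pair in (14), put $z=\log(H/H')$ and form the multisets
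$$T_1=D_{H'}+\{z\}+\overline D_H,\qquad T_2=D_H+\overline D_H.$$
The records in each sum to zero. Moreover, $D_H+T_1$ and $D_{H'}+T_2$ are neighbors.

Let the random multiset $\mathcal P$ contain each of these finitely many multisets an independent number of times, uniform on $\{1,\dots,J\}$. Let $Q_H$ be the mixture of $\mathcal N(0,\Sigma(D_H+\mathcal P))$ over $\mathcal P$.

By Jensen's inequality, (13) holds for the mixtures over $D_H+\mathcal P+T_1$ and $D_{H'}+\mathcal P+T_2$. These are within total variation $1/J$ of $Q_H$ and $Q_{H'}$, respectively. Taking $J$ large proves (14).

**Step 3: functions generated by Gaussian samples.** Let $n$ be a multiple of four with $C_0/\beta\le n\le2C_0/\beta$, where $C_0$ is a large constant. In particular, $n\ge C_0p$. For a lower triangular matrix $g$ with unit diagonal, let
$$Y=(g\xi_1,\dots,g\xi_n),\qquad\xi_l\sim\mathcal N(0,I)\text{ independently}.$$
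Define $H_Y(u)$ as the geometric mean of the middle $n/2$ order statistics of $|u^Tg\xi_l|$. This is a function of $Y$ alone. For samples in general position, it is positive and depends continuously on $Y$ in $d_\infty$.

Call $Y$ *good* if, for every $u\ne0$, at least $3n/4$ of the ratios $|u^Tg\xi_l|/|g^Tu|$ lie in $[1/16,2]$. The absolute value of a standard normal lies in this interval with probability above $0.9$. The relevant sets are unions of two slabs and have VC dimension $O(p)$. So $Y$ is good except with probability $e^{-cn}$.

For good $Y$, clipping the ratios to $[1/16,2]$ does not change $H_Y$. Sorting is a contraction in $\ell_1$. Hence two good samples that differ in one point satisfy
$$d_\infty(H_Y,H_{Y'})\le(2/n)\log32\le\beta/2.$$

Give the entries $g_{ij}$, $i>j$, independent priors $\mathcal N(0,T^{2(i-j)})$, with $T$ large. Choose a compact set of samples in general position with marginal probability at least $1-e^{-cn}$. Let $\mathcal V$ be a finite $\beta/4$-net of its image under $Y\mapsto H_Y$. Let $\widehat H_Y$ be a nearest element of $\mathcal V$, with ties broken in a fixed order. Draw
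$$Z\sim Q_{\widehat H_Y},\qquad X=g^{-1}Z.$$
The conditional law of $Z$ given $(g,Y)$ depends only on $Y$.

Call $Y$ *typical* if it is good and belongs to the compact set. For typical $Y$, every dataset in the mixture has $|g^Tu|/32\le h_D(u)\le4|g^Tu|$. By (11), each $X_i$ is then a mixture of centered normals with standard deviations in
$$[\sigma,\Gamma\sigma],\qquad\sigma=1/32,\quad\Gamma=512\sqrt\kappa.\tag{15}$$

**Step 4: a fingerprinting inequality.** We claim that all weights with $\sum_{i>j}\omega_{ij}^2\le1$ satisfy
$$\sum_{i>j}\omega_{ij}\,\mathbb E\frac{X_j^2}{X_i^2+X_j^2}\le3nr.\tag{16}$$
Put $\varphi_{ij}(x)=\omega_{ij}\arctan(x_i/x_j)$, with value zero if $x_j=0$. Then $|\varphi|\le2$. Put $s_l=(\xi_{li}\xi_{lj})_{i>j}$. This vector has mean zero and identity covariance.

Let $G_{ij}(g)=\mathbb E[\varphi_{ij}(X)\mid g]$ and $g_t=g(I+te_ie_j^T)$. Differentiating both the density of $Y$ and the map $Z\mapsto g_t^{-1}Z$ gives
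$$\frac d{dt}G_{ij}(g_t)\Big|_{t=0}=\sum_l\mathbb E[\varphi_{ij}(X)\xi_{li}\xi_{lj}\mid g]-\omega_{ij}\mathbb E\Big[\frac{X_j^2}{X_i^2+X_j^2}\,\Big|\,g\Big].$$
The map $g\mapsto g_t$ preserves Lebesgue measure on the free entries. By integration by parts, the prior mean of the left side is
$$\mathbb E\Big[G_{ij}(g)\sum_{b\ge i}g_{bi}g_{bj}T^{-2(b-j)}\Big].$$
Its absolute value is at most $2p/T$, since $\mathbb E|g_{bi}g_{bj}|\le T^{2b-i-j}$. For $T\ge p^3$, the left side of (16) is therefore at most
$$1+\sum_l\mathbb E\langle s_l,\varphi(X)\rangle.$$

Resample the $l$th point to obtain $Y'$, and generate $X'$ from it. Since $s_l$ is independent of $X'$,
$$\mathbb E\langle s_l,\varphi(X')\rangle=0,\qquad\mathbb E\langle s_l,\varphi(X')\rangle^2\le4.$$
Condition on $(g,Y,Y')$. If both samples are typical, then $d_\infty(\widehat H_Y,\widehat H_{Y'})\le\beta$, and we apply (14) to $f(z)=\langle s_l,\varphi(g^{-1}z)\rangle$. The remaining event has probability at most $4e^{-cn}$, and there we use $|f|\le2|s_l|$. Since $\mathbb E|s_l|^2\le p^2$,
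$$\mathbb E\langle s_l,\varphi(X)\rangle\le2r+2\gamma p+8pe^{-cn/2}.$$
For large $C_0$ and small $\gamma$, the last two terms contribute at most one after summation over $l$. By (12), $nr\ge2$. This proves (16).

**Step 5: too few scales.** Put $R=\lceil\log_2(32\Gamma)\rceil$. We show that
$$r\ge c\beta p/\sqrt R.\tag{17}$$
If $R>p/2$, this follows from (12). Otherwise set
$$q=\lfloor p/(2R)\rfloor\ge p/(4R),\qquad\alpha_{ij}=1/\max\{q,|i-j|\}.$$
Then $\sum_{i>j}\alpha_{ij}^2\le2p/q\le8R$.

Call a pair $j<i$ *flat* if $|X_i|\le2|X_j|$. Let $d_i$ be the total $\alpha$-weight of the flat pairs containing $i$. If $(j,i)$ is flat and $j<l<i$, then $(j,l)$ or $(l,i)$ is flat. So every flat pair with $i-j\ge q$ satisfies
$$d_i+d_j\ge\frac{i-j+1}{i-j}>1.$$

Let $I=\{i:\sigma/16<|X_i|\le2\Gamma\sigma\}$. By (15), $\mathbb E|I|\ge0.8p$. List in order the indices of $I$ with $d_i\le1/2$, and keep every $q$th one, starting with the first. No two retained indices form a flat pair, so their magnitudes more than double at each step. There are at most $R$ of them.

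It follows that at most $qR\le p/2$ indices of $I$ have $d_i\le1/2$. Hence
$$\sum_{i>j}\alpha_{ij}\Pr\big((j,i)\text{ is flat}\big)=\tfrac12\,\mathbb E\sum_id_i\ge0.075p.$$
On a flat pair, $X_j^2/(X_i^2+X_j^2)\ge1/5$ almost surely. Apply (16) with $\omega=\alpha/\sqrt{8R}$ to obtain $3nr\ge0.015p/\sqrt{8R}$. This proves (17). Since $R\le C\log\kappa$, (12) and (17) prove part (i).

**Step 6: equivariant roundings.** Let $\mathcal R$ be equivariant and $L$-Lipschitz. The rule $\Sigma(D)=\mathcal R(h_D)$ satisfies (11) and has $r\le L\beta$.

Let $\beta\to0$, so that $n\to\infty$. Uniform convergence of the empirical distribution functions shows that $H_Y(u)/|g^Tu|$ converges in probability to a constant $c_*>0$, uniformly in $u$. The law of the error does not depend on $g$. Thus, for small $\beta$, with probability at least $0.98$ every dataset in the mixture satisfies $d_\infty(h_D,c_*|g^T\cdot|)\le1/L$.

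Orthogonal equivariance makes $\mathcal R(c_*|\cdot|)$ a scalar matrix $\sigma_0^2I$. Hence $\mathcal R(c_*|g^T\cdot|)=\sigma_0^2gg^T$. On the event above, (15) therefore holds with $\sigma=\sigma_0e^{-1/2}$ and $\Gamma=e$. We still have $\mathbb E|I|\ge0.8p$, so (17) gives $L\beta\ge c\beta p$. This proves part (ii). □

### B.3 Differential Privacy

*Proof of Lemma 2.* After an affine change of coordinates, the laws of one copy at two neighboring datasets are $\mathcal N(0,I)$ and $\mathcal N(v,\operatorname{diag}(e^{-a_i}))$. Under the first law, the log-likelihood ratio is $\mathrm{KL}+Z$, where $\mathrm{KL}\ge0$ and
$$Z=\tfrac12\sum_i(e^{a_i}-1)(x_i^2-1)-\sum_ie^{a_i}v_ix_i,\qquad\rho^2:=\mathbb EZ^2=\tfrac12\sum_i(e^{a_i}-1)^2+\sum_ie^{2a_i}v_i^2.$$

If $\Delta\le1$, then $\rho\le C\Delta$ and $\mathrm{KL}\le C\Delta^2$. By Bernstein's inequality and $K\ge\ell$, the total privacy loss is at most $C\Delta\sqrt{K\ell}+CK\Delta^2$, except with probability $\delta$. This proves sufficiency.

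For necessity, a sum of $j$ copies of $Z$ has fourth moment at most $81j^2\rho^4$. The Paley–Zygmund inequality, applied to its positive part, shows that it is at least $c_1\rho\sqrt j$ with probability at least $c_1$, for a universal $c_1\le1/e$.

Divide the copies into $J=\lfloor\ell/(2\log(1/c_1))\rfloor$ groups of size at least $K/(2J)$. For small $c_0$, we have $J\asymp\ell$. With probability at least $c_1^J\ge\sqrt{\delta/2}$, the privacy loss is at least $c_1\rho\sqrt{KJ/2}$. If this level exceeded $2\epsilon$, DP would imply
$$\delta\ge(1-e^{-\epsilon})\sqrt{\delta/2},$$
which contradicts $\delta\le c_0\epsilon^2$.

Hence $\rho\le C\epsilon/\sqrt{K\ell}$. Applying this in both orders controls the positive and the negative $a_i$, so $\|a\|_2\le C\epsilon/\sqrt{K\ell}$. The $a_i$ are then bounded, and $\|v\|_2\le C\rho$. □

*Proof of Theorem 3.* Set
$$\Lambda(D)=C_2K\ell\epsilon^{-2}\,\mathcal R_m\big(S_\beta(D;\cdot)\big),$$
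with $C_2$ large. Theorem 1 gives
$$\Delta\le Cp\beta/\sqrt m+\epsilon/\sqrt{C_2K\ell}.$$
By Lemma 2, the release is private for $\beta\le c\epsilon\sqrt m/(p\sqrt{K\ell})$. It satisfies (5) whenever $C_2\,200^{2m-1}p\le\kappa$. Taking $m=1$ proves the last assertion. For $\kappa\ge Cp^2$, the largest permitted $m\le p$ has order $\min\{\log\kappa,p\}$, which proves the lower bound on $\beta^*$.

Conversely, let $\beta$ be admissible and put $\beta'=\min\{\beta,1/p\}$. Use the statistic of Theorem 2 for $\beta'$. Since $S\le S_\beta\le S_{\beta'}$, the function $S_\beta(D;\cdot)$ is a norm, so a private release satisfying (5) exists.

By Lemmas 1 and 2, $\Sigma=C^2\epsilon^2(K\ell)^{-1}\Lambda$ is a covariance bound that is $C^2\kappa$-tight for $\beta'$. Its roughness is at most $C\epsilon/\sqrt{K\ell}$. Theorem 2 gives
$$\beta'\le\frac{C'\epsilon}p\sqrt{\frac{\min\{\log\kappa,p\}}{K\ell}}\le\frac{C'}{p\sqrt\ell}.$$
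For small $c_0$, the last expression is less than $1/p$. Thus $\beta'=\beta$, and the first inequality is the required bound. □
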